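# A short proof of the almost sure rate of a robust regression estimator for twice-censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Djelladj, Benseradj and Guessoum (2026) introduced a kernel M-estimator of regression for independent twice-censored observations. Their main theorem gives it the almost sure uniform rate $\sqrt{\log n/(nh_n^d)}+h_n^2$ on compact sets. We give a short proof that uses only Bernstein's inequality and the Borel–Cantelli lemma. The setting is theirs: independent censoring with a support condition, a monotone Lipschitz score, a Lipschitz kernel, and a smooth non-degenerate estimating function. The regularity bounds are stated in the form in which their proof uses them. We need no truncation and no limit theorem for product-limit estimators. The moment assumptions are dropped, and the bandwidth need only satisfy $h_n\to0$ and $nh_n^d/\log n\to\infty$.

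**Key Words:** M-estimator, Product-limit weights, Robust regression, Strong consistency, Twice-censoring.

**Mathematical Subject Classification:** 62G08, 62G20.

## 1. Introduction

An M-estimator, in the sense of Huber (1964), is a root of an empirical score equation. Localizing that equation with a kernel gives the robust regression estimator of Tsybakov (1982) and Härdle (1984). For complete data, Härdle, Janssen and Serfling (1988) obtained strong uniform rates by treating such estimators as functionals of an estimated conditional distribution function.

With a censored response, each uncensored observation is weighted by the inverse of its estimated probability of being observed. Lemdani and Ould-Saïd (2017) studied the resulting M-estimator under right-censoring. The estimated weights are least accurate near the upper end of the support. For this reason Maillot and Viallon (2007), in their limit laws for weighted kernel estimators, either stay away from that end or impose an integrability condition there.

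In the twice-censoring model of Patilea and Rolin (2006), a right-censored lifetime is censored again from the left. Kebabi and Messaci (2012) treated least-squares kernel regression in this model. Djelladj, Benseradj and Guessoum (2026), cited below as DBG, treated M-estimation. Their Theorem 3.1 is our subject, and theirs is the only proof of it that we know.

That proof truncates the score and controls the remainder pathwise. It then uses two successive coverings, with three error terms each, and repeats the argument for the absolute value of the score. Finally, it imports two laws of the iterated logarithm for product-limit estimators.

Our goal is to replace this by one concentration lemma and two observations.

1. The support condition makes the lifetime bounded. The score is therefore a bounded mixture of indicators, and neither the score nor its location parameter enters the concentration step.
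2. The estimated weights and the true weights satisfy recursions of the same form. Dividing one by the other compares them up to a common factor, and a common factor does not move a root.

The reduction to indicators is an idea of Härdle, Janssen and Serfling (1988). The use of monotonicity to locate the root goes back to Huber (1964), and the concentration lemma is a standard discretization argument. The recursion for the estimated weights expresses the known link between product-limit jumps and inverse probability weights; see Satten and Datta (2001) and Section 6 of Patilea and Rolin (2006). Under right-censoring, tail-dependent error bounds related to our Lemma A3 appear in Csörgő (1996), Giné and Guillou (1999), and Lopez and Patilea (2009). None of these results is assumed here.

Section 2 defines the estimator, Section 3 states the assumptions and results, and Section 4 concludes. The proofs are in the Appendix.

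## 2. Model and estimator

Let $T$ be a lifetime and $X\in\mathbb R^d$ a covariate with density $l$. Let $R$ and $L$ be nonnegative censoring times, with $(X,T)$, $R$ and $L$ independent. The distribution functions $F^T,F^R,F^L$ are continuous, and $S^T=1-F^T$, $S^R=1-F^R$. We observe independent copies $Z_i=(X_i,Y_i,\delta_i)$ of $Z=(X,Y,\delta)$, where

$$
Y=\max(\min(T,R),L),\qquad
\delta=\begin{cases}0&\text{if } L<T<R,\\ 1&\text{if } L<R<T,\\ 2&\text{if } \min(T,R)\le L.\end{cases}
$$

The distribution function $H=F^L(1-S^TS^R)$ of $Y$ is continuous, so almost surely (a.s.) there are no ties. Write $Y_{(1)}<\dots<Y_{(n)}$ for the ordered sample and $\delta_{(j)}$ for the corresponding indicators. The product-limit estimators used by DBG are

$$
F_n^L(t)=\prod_{j:\,Y_{(j)}>t,\ \delta_{(j)}=2}\Big(1-\frac1j\Big),\qquad
S_n^R(t)=\prod_{j:\,Y_{(j)}\le t,\ \delta_{(j)}=1}\Big(1-\frac1{r(Y_{(j)})}\Big),\tag{1}
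$$

where $r(Y_{(j)})=nF_n^L(Y_{(j)})-j+1$. The true and estimated weights are

$$
w_i=\frac{\mathbf 1_{\{\delta_i=0\}}}{S^R(Y_i)F^L(Y_i)},\qquad
\widehat w_i=\frac{\mathbf 1_{\{\delta_i=0\}}}{S_n^R(Y_i)F_n^L(Y_i)},
$$

both being zero at censored observations. By independence,

$$
\mathbb E[w_i\mid X_i,T_i]=1\tag{2}
$$

whenever $S^R(T_i)F^L(T_i)>0$, which condition (3) below guarantees.

Given scores $\psi_x:\mathbb R\to\mathbb R$, set

$$
\Psi_x(u,\theta)=\mathbb E[\psi_x(T-\theta)\mid X=u]\,l(u),\qquad \Psi(x,\theta)=\Psi_x(x,\theta).
$$

The regression function $m(x)$ solves $\Psi(x,m(x))=0$. For a kernel $K$ and a bandwidth $h=h_n$, put $K_i(x)=K((x-X_i)/h)$. The estimator $\widehat m(x)$ is any root in $\theta$ of

$$
\widehat\Psi(x,\theta)=\frac1{nh^d}\sum_{i=1}^nK_i(x)\,\widehat w_i\,\psi_x(Y_i-\theta).
$$

We write $\widetilde\Psi$ for the same sum with $w_i$ in place of $\widehat w_i$.

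## 3. Assumptions and main results

Let $a_V$ and $b_V$ be the endpoints of the support of a variable $V$, and put $a=a_T$, $b=b_T$. As in DBG, we assume throughout that

$$
\max(a_L,a_R)<a,\qquad b<b_R.\tag{3}
$$

Let $\Omega$ be a compact subset of $\{l>0\}$. Fix $\upsilon,\eta>0$, put $\Delta_x=[m(x)-\upsilon,m(x)+\upsilon]$, and let $B(x)$ be the closed ball with centre $x$ and radius $\eta$.

If $\|z\|^{d+2}K(z)$ is bounded, as it is for Gaussian and compactly supported kernels, put $\mathcal U(x)=B(x)$. For other kernels, $\mathcal U(x)$ also includes, for large $n$, the kernel window $\{x-hz:K(z)>0\}$.

**H** $h\to0$ and $nh^d/\log n\to\infty$.

**K** $K$ is a bounded Lipschitz probability density with $\int zK(z)\,dz=0$ and $\int\|z\|^2K(z)\,dz<\infty$.

**M** Each $\psi_x$ is monotone and $\alpha$-Lipschitz.

**P** The following hold with constants independent of $x\in\Omega$.

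- (i) The second derivatives of $u\mapsto\Psi_x(u,\theta)$ are continuous and bounded on $B(x)$, with a bound independent of $\theta\in\Delta_x$.
- (ii) The density $l$ is bounded on $\mathcal U(x)$.
- (iii) $\Psi(x,\cdot)$ is continuously differentiable on $\Delta_x$, and $|\partial_\theta\Psi(x,\theta)|\ge c>0$ for those $\theta\in\Delta_x$ that lie between $m(x)$ and $\widehat m(x)$.

**Discussion on assumptions.** We have removed DBG's upper bound H(ii) on the bandwidth and their second and third moment conditions on the score. We have also made explicit two conventions on which their proof depends.

First, the bounds in P(i) and P(ii) must hold around $\Omega$. DBG print the first bound on $\Omega$ only, and the second on unspecified neighbourhoods. They apply both throughout the kernel window, in their Lemma A1 and their displays (A4) and (A12).

Second, in P(i) the score $\psi_x$ is held fixed while the conditioning point varies. This makes no difference when the score does not depend on $x$. In general, $\Psi_x(\cdot,\theta)$ is the function that occurs in their bias integral (A2). Remark 3.2 shows that the theorem would be false without this convention.

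**Proposition 3.1.** *Assume (3), **H**, **K**, **M** and **P(i),(ii)**. There are random numbers $\kappa_n>0$, depending on neither $x$ nor $\theta$, such that*

$$
\sup_{x\in\Omega}\sup_{\theta\in\Delta_x}\big|\kappa_n\widehat\Psi(x,\theta)-\Psi(x,\theta)\big|
=O\left(\sqrt{\frac{\log n}{nh^d}}+h^2\right)\quad\text{a.s.}
$$

DBG state their proposition with $\kappa_n=1$. We neither claim nor need that version, since $\widehat\Psi$ and $\kappa_n\widehat\Psi$ have the same roots.

**Theorem 3.1.** *Assume (3), **H**, **K**, **M** and **P**. Then*

$$
\sup_{x\in\Omega}|\widehat m(x)-m(x)|=O\left(\sqrt{\frac{\log n}{nh^d}}+h^2\right)\quad\text{a.s.}
$$

In particular, $h\asymp(\log n/n)^{1/(d+4)}$ gives the rate $(\log n/n)^{2/(d+4)}$. For $d=1$, DBG's H(ii) excludes this choice.

**Remark 3.1.** In their displays (6) and (7), DBG quote the uniform rate $\sqrt{\log\log n/n}$ for both estimators in (1). If this is granted, then $\max_i|\widehat w_i-w_i|$ has the same rate, and our Lemma A3 is immediate with $\kappa_n=1$. Thus, from the same inputs as DBG, our longest step can be skipped.

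We include that step because (3) does not imply the quoted rate for $S_n^R$, even on $[a,b]$. Let $R$ be exponential and $S^T(b-u)=u^4$ for $0\le u\le1$. With probability $(1-1/n)^n\to e^{-1}$, no $T_i$ exceeds $b-n^{-1/4}$. Then $S_n^R$ is constant on $[b-n^{-1/4},b]$, while $S^R$ varies there by an amount of order $n^{-1/4}$.

**Remark 3.2.** Smoothness of $x\mapsto\Psi(x,\theta)$ cannot replace P(i). Take $d=1$, exponential $R$ and $L$, and $K=\varphi$, the standard normal density. Let $\sigma=1/2$ on $(-\infty,0)$ and $\sigma=3/2$ on $[0,\infty)$. Put

$$
l=\sigma\varphi,\qquad \psi_x(v)=v/\sigma(x),\qquad T=5+\sin X+\varepsilon,
$$

with $\varepsilon$ uniform on $[-1,1]$ and independent of $X$. Then $\Psi(x,\theta)=\varphi(x)(5+\sin x-\theta)$ is smooth, but

$$
\mathbb E\widetilde\Psi(0,m(0))=\tfrac23\int_0^\infty\varphi(z)\varphi(hz)\sin(hz)\,dz\asymp h.
$$

For $h=n^{-1/3}\log n$, which DBG allow, the rate in the theorem is $o(h)$. The bounds on $\Xi_1$ and $\Xi_2$ in the Appendix do not use P(i). They show that the affine function $\kappa_n\widehat\Psi(0,\cdot)$ has bounded slope and is of order $h$ at $m(0)$. Hence $|\widehat m(0)-m(0)|$ is at least of order $h$.

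### 3.1. Return to classical regression

The choice $\psi_x(v)=v$ gives $m(x)=\mathbb E[T\mid X=x]$ and the estimator

$$
\widehat m_{adjNW}(x)=\frac{\sum_iK_i(x)\widehat w_iY_i}{\sum_iK_i(x)\widehat w_i}.
$$

DBG's second theorem is this special case of Theorem 3.1.

**Theorem 3.2.** *If the assumptions of Theorem 3.1 hold with $\psi_x(v)=v$, then*

$$
\sup_{x\in\Omega}|\widehat m_{adjNW}(x)-m(x)|=O\left(\sqrt{\frac{\log n}{nh^d}}+h^2\right)\quad\text{a.s.}
$$

## 4. Conclusion

Under the assumptions of Section 3, the uniform rate follows from a Taylor expansion, one concentration lemma and a recursion for the weights. Root-$n$ accuracy of the censoring estimators up to the endpoint is unnecessary. It suffices that, after a common rescaling, the weight of the $k$-th largest uncensored observation has error $O(\sqrt{\log n/k})$ for $k\ge\log n$, and that the remaining weights sum to $O(\log n)$.

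## Appendix. Proofs

All bounds below hold a.s. for large $n$, uniformly in $x\in\Omega$ and $\theta\in\Delta_x$. The constants $C$ and those implied by $O(\cdot)$ are nonrandom. We use the decomposition

$$
\kappa_n\widehat\Psi-\Psi=(\kappa_n\widehat\Psi-\widetilde\Psi)+(\widetilde\Psi-\mathbb E\widetilde\Psi)+(\mathbb E\widetilde\Psi-\Psi)=:\Xi_1+\Xi_2+\Xi_3 .
$$

By (3), the interval $[a,b]$ is bounded, $H(a)=F^L(a)F^R(a)>0$ and $S^R(b)>0$. Therefore

$$
Y_i\in[a,b]\quad\text{and}\quad1\le w_i\le C\qquad\text{whenever }\delta_i=0.\tag{A1}
$$

Since $\Psi(x,m(x))=0$, the continuous function $\psi_x(\cdot-m(x))$ vanishes somewhere in $[a,b]$. So **M** gives

$$
|\psi_x(t-\theta)|\le\alpha(b-a+\upsilon),\qquad t\in[a,b].\tag{A2}
$$

**Lemma A1.** *Under the assumptions of Proposition 3.1, $\mathbb EK_1(x)=O(h^d)$ and $\Xi_3=O(h^2)$.*

*Proof.* Let $A=\{z:h\|z\|\le\eta\}$. We first check that

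$$
\int_{A^c}K(z)\,l(x-hz)\,dz=O(h^2).\tag{A3}
$$

If $\|z\|^{d+2}K(z)$ is bounded, then $K\le Ch^{d+2}$ on $A^c$, while $\int l(x-hz)\,dz=h^{-d}$. Otherwise $l$ is bounded on the kernel window, and Markov's inequality applies. The first claim follows from (A3) and P(ii).

Put $f=\Psi_x(\cdot,\theta)$, so that $|f|\le Cl$ by (A2). On $B(x)$, both $f$ and its second derivatives are bounded, so Taylor's formula also bounds $\nabla f(x)$. By (2), (A3) and P(i),

$$
\mathbb E\widetilde\Psi(x,\theta)=\int K(z)f(x-hz)\,dz=\int_AK(z)\{f(x)-hz^\top\nabla f(x)\}\,dz+O(h^2).
$$

Extending the last integral to $\mathbb R^d$ costs $O(h^2)$, because $1+h\|z\|\le Ch^2\|z\|^2$ on $A^c$. The extended integral equals $f(x)=\Psi(x,\theta)$. ∎

**Lemma A2.** *Fix $p,M>0$. Let $\mathcal G_n$ be a nonrandom set of $O(n^p)$ measurable functions with values in $[0,M]$, and put*

$$
\Sigma_g(t)=\sum_{i=1}^ng(Z_i)\mathbf 1_{\{Y_i\ge t\}},\qquad\mu_g(t)=\mathbb E\Sigma_g(t).
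$$

*Almost surely, for large $n$, all $g\in\mathcal G_n$, all $t\in\mathbb R$ and all $s\ge\log n$,*

$$
\min\{\Sigma_g(t),\mu_g(t)\}\le s\quad\Longrightarrow\quad|\Sigma_g(t)-\mu_g(t)|\le C\sqrt{s\log n}.
$$

*Proof.* Let $\Sigma$ be a sum of independent $[0,M]$-valued variables, with $\mathbb E\Sigma=\mu$. Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Section 2.8) gives

$$
\mathbb P\big(|\Sigma-\mu|>\sqrt{2M\mu y}+My\big)\le2e^{-y},\qquad y>0.
$$

Apply it with $y=(p+3)\log n$, to each $g$, at points $-\infty=q_0<\dots<q_n=\infty$ with $H(q_j)=j/n$. The total failure probability is $O(n^{-2})$. By the Borel–Cantelli lemma, eventually

$$
|\Sigma_g-\mu_g|\le C\big(\sqrt{\mu_g\log n}+\log n\big)
$$

at all these points. Both functions are monotone, and $\mu_g$ changes by at most $M$ between consecutive points. The bound therefore extends to every $t$.

This settles the case $\mu_g\le s$. If instead $\Sigma_g\le s$, the bound gives $\mu_g\le C(s+\sqrt{\mu_gs})$, hence $\mu_g\le Cs$, and the conclusion follows again. ∎

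**Lemma A3.** *Under (3), there are random $\kappa_n>0$ such that, a.s. for large $n$,*

$$
\sum_{i=1}^nu_i\,|\kappa_n\widehat w_i-w_i|\le C\sqrt{s\log n}
$$

*for all $s\ge\log n$ and all $u_1,\dots,u_n\in[0,1]$ with $\sum_iu_iw_i\le s$.*

*Proof.* Relabel the sample so that the uncensored observations are $Y_1>\dots>Y_N$. Since $\mathbb P(\delta=0)>0$, Lemma A2 shows that eventually $N\ge k_0:=\lceil\log n\rceil$. Put

$$
r_k=r(Y_k),\qquad\rho_k=(w_1+\dots+w_k)/w_k .
$$

*Step 1: two recursions.* Let $Q(t)=\sum_i\mathbf 1_{\{Y_i\ge t,\ \delta_i\ne2\}}/F_n^L(Y_i)$. By (1), the sequence $j/F_n^L(Y_{(j)})$ ends at $n$, and its increment at $j\ge2$ is $\mathbf 1_{\{\delta_{(j)}\ne2\}}/F_n^L(Y_{(j)})$. Hence $Q(Y_{(j)}+)=n-j/F_n^L(Y_{(j)})$. At an observation $y$ that is not left-censored, this yields

$$
r(y)-1=F_n^L(y)Q(y+),\qquad r(y)=F_n^L(y)Q(y).\tag{A4}
$$

The factors of $S_n^R$ are thus $Q(y+)/Q(y)$. They are positive for $y<Y_1$, so every $\widehat w_k$ is well defined. Between consecutive uncensored observations they telescope, giving $S_n^R(Y_k)/S_n^R(Y_{k+1})=Q(Y_k)/Q(Y_{k+1}+)$. By (A4), this is the first of the identities

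$$
\widehat w_kr_k=\widehat w_{k+1}(r_{k+1}-1),\qquad w_k\rho_k=w_{k+1}(\rho_{k+1}-1).\tag{A5}
$$

The second holds by the definition of $\rho_k$. Set $\kappa_n=w_N\rho_N/(\widehat w_Nr_N)$. Dividing the two recursions and iterating, we obtain

$$
\frac{\kappa_n\widehat w_k}{w_k}=\frac{\rho_k}{r_k}\prod_{j=k+1}^N\frac{1-1/r_j}{1-1/\rho_j}
=\Big(1+\frac{\rho_k-r_k}{r_k}\Big)\prod_{j=k+1}^N\Big(1+\frac{r_j-\rho_j}{r_j(\rho_j-1)}\Big).\tag{A6}
$$

*Step 2: $r_k$ is close to $\rho_k$.* Apply Lemma A2 to the constant $1$ and to the three bounded functions below. Their means follow from independence.

| $g(Z)$ | $\mu_g(t)/n$ for $t\ge a$ |
|---|---|
| $g_0=\mathbf 1_{\{\delta=0,\ a\le Y\le b\}}/(S^R(Y)F^L(Y))$ | $S^T(t)$ |
| $g_1=\mathbf 1_{\{\delta\ne2,\ Y\ge a\}}/F^L(Y)$ | $S^R(t)S^T(t)$ |
| $g_2=\mathbf 1_{\{\delta=2,\ Y\ge a\}}/H(Y)$ | $\int_t^\infty dF^L/F^L=-\log F^L(t)$ |

Let $\epsilon_n=\sqrt{\log n/n}$. The case $g=1$ shows that each $Y_i\ge a$ has rank $nH(Y_i)(1+O(\epsilon_n))$. Taking logarithms in (1), we get, uniformly in $t\ge a$,

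$$
-\log F_n^L(t)=n^{-1}\Sigma_{g_2}(t)+O(\epsilon_n)=-\log F^L(t)+O(\epsilon_n).
$$

Consequently, by (A4) and the definition of $\rho_k$,

$$
r_k=(1+O(\epsilon_n))\,F^L(Y_k)\,\Sigma_{g_1}(Y_k),\qquad
\rho_k=F^L(Y_k)S^R(Y_k)\,\Sigma_{g_0}(Y_k).
$$

Let $k\ge k_0$. By (A1), $\Sigma_{g_0}(Y_k)\le Ck$, so Lemma A2 gives $\mu_{g_1}(Y_k)\le\mu_{g_0}(Y_k)\le Ck$. By the same lemma, each sum $\Sigma_g(Y_k)$ in the last display is within $C\sqrt{k\log n}$ of $\mu_g(Y_k)$. Since $\mu_{g_1}=S^R\mu_{g_0}$ and $k\epsilon_n\le\sqrt{k\log n}$,

$$
|r_k-\rho_k|\le C\sqrt{k\log n}.\tag{A7}
$$

*Step 3: summation.* For $k\ge k_0$ we have $r_k\ge F_n^L(a)k\ge k/C$ by (A4), and $\rho_k-1\ge k/C$ by (A1). By (A7), the absolute deviations from $1$ of the factors on the right of (A6) add up to at most

$$
C\sqrt{\log n}\,\Big(k^{-1/2}+\sum_{j>k}j^{-3/2}\Big)\le C\sqrt{\log n/k}\le C.
$$

The inequality $|\prod(1+v_j)-1|\le e^{\sum|v_j|}-1$ now gives

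$$
|\kappa_n\widehat w_k-w_k|\le C\sqrt{\log n/k},\qquad k_0\le k\le N.\tag{A8}
$$

For the first $k_0$ weights, write (A5) as $\widehat w_{k+1}=\widehat w_{k+1}r_{k+1}-\widehat w_kr_k$ and sum. As $r_1\ge1$, (A7) and (A8) give

$$
\sum_{k\le k_0}\kappa_n\widehat w_k\le\kappa_n\widehat w_{k_0}r_{k_0}\le C\log n .
$$

By (A1), also $\sum_{k\le k_0}w_k\le C\log n$ and $\sum_{k\le N}u_k\le s$. Splitting the required sum at $k_0$ and at $s$, we bound it by

$$
C\log n+C\sum_{k\le s}\sqrt{\frac{\log n}k}+Cs\sqrt{\frac{\log n}s}\le C\sqrt{s\log n}.\qquad∎
$$

***Proof of Proposition 3.1.*** Lemma A1 bounds $\Xi_3$. For the other two terms, put

$$
D(x,t)=\sum_{i=1}^n\Big(K_i(x)w_i\mathbf 1_{\{Y_i\ge t\}}-\mathbb E\big[K_i(x)w_i\mathbf 1_{\{Y_i\ge t\}}\big]\Big).
$$

By (2) and Lemma A1, the expectations add up to at most $Cnh^d$. Apply Lemma A2 with $s=Cnh^d$ and $g(Z_i)=K_i(x)w_i$, where $x$ runs over an $n^{-2}$-net of $\Omega$ with $O(n^{2d})$ points. On the net,

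$$
\sup_t|D(x,t)|\le C\sqrt{nh^d\log n}.\tag{A9}
$$

Since $K$ is Lipschitz and eventually $h\ge1/n$, moving $x$ by at most $n^{-2}$ changes $D$ by $O(1)$. So (A9) holds on all of $\Omega$.

The score is Lipschitz, hence absolutely continuous. For $y\in[a,b]$,

$$
\psi_x(y-\theta)=\psi_x(a-\theta)+\int_a^b\psi_x'(t-\theta)\mathbf 1_{\{y\ge t\}}\,dt.
$$

Therefore, by (A2), **M** and (A9),

$$
nh^d\,|\Xi_2|=\Big|\psi_x(a-\theta)D(x,a)+\int_a^b\psi_x'(t-\theta)D(x,t)\,dt\Big|\le C\sqrt{nh^d\log n}.
$$

Finally, (A9) at $t=a$ gives $\sum_iK_i(x)w_i\le Cnh^d$. By (A2) and Lemma A3 with $u_i=K_i(x)/\|K\|_\infty$,

$$
nh^d\,|\Xi_1|\le C\sum_iK_i(x)\,|\kappa_n\widehat w_i-w_i|\le C\sqrt{nh^d\log n}.\qquad∎
$$

***Proof of Theorem 3.1.*** Let $e_n$ be the supremum in Proposition 3.1, and let $\theta_n$ be the point of $\Delta_x$ nearest to $\widehat m(x)$. This point lies between $m(x)$ and $\widehat m(x)$. Since $\widehat\Psi(x,\cdot)$ is monotone and vanishes at $\widehat m(x)$,

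$$
\kappa_n|\widehat\Psi(x,\theta_n)|\le\kappa_n|\widehat\Psi(x,m(x))|\le e_n .
$$

The mean value theorem and P(iii) give

$$
c\,|\theta_n-m(x)|\le|\Psi(x,\theta_n)|\le2e_n .
$$

Eventually $2e_n/c<\upsilon$. Then $\theta_n$ is interior to $\Delta_x$, so $\theta_n=\widehat m(x)$. Thus $\sup_{x\in\Omega}|\widehat m(x)-m(x)|\le2e_n/c$. ∎

If the lower bound in P(iii) holds on all of $\Delta_x$, the existence of a root follows as well. Indeed, $\widehat\Psi(x,\cdot)$ is continuous and changes sign on $\Delta_x$ once $e_n<c\upsilon$. This applies to Theorem 3.2, where $\partial_\theta\Psi=-l(x)$, and shows that the denominator of $\widehat m_{adjNW}$ is eventually positive on $\Omega$.
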